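# The Smallest Detectable Jump in a Regression Surface

Claude

*Autonomous unpublished manuscript*

A regression function on the $d$-dimensional unit cube, $d\ge2$, is observed in Gaussian noise on a grid of $N$ points. It is either Hölder smooth of known order $s$, or it has in addition a jump across an unknown Lipschitz graph. We show that the smallest jump that can be detected, or consistently located, has size $N^{-\alpha+o(1)}$, and we find $\alpha$ for every $d$ and $s$. When $s(d-2)\le d$, examining one window at a time gives the best exponent, although the jump passes through many windows. When $s(d-2)>d$, polynomially smaller jumps can be found by pooling local least squares residuals. The algorithm needs $O(N)$ operations and no search over directions. The lower bound comes from a multiscale form of moment matching.

**Key Words:** Cumulants; Edge detection; Jump location surfaces; Local least squares; Minimax testing; Moment matching; Phase transition.

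## 1. INTRODUCTION

The outline of an object in a photograph, the boundary of a tissue in a volume scan, and a moving weather front are all discontinuities of a function of several variables. In each case the jump is superposed on a smooth trend that is itself unknown. A small window contains too little data to reveal a faint jump, and in a large window the trend can imitate it. This article determines how faint a jump may be before no method can separate it from the trend.

In one dimension, Müller (1992) compared one-sided smoothers, Spokoiny (1998) used local polynomials with adaptive windows, and Müller and Stadtmüller (1999) tested smoothness with quadratic statistics. In higher dimensions, Korostelev and Tsybakov (1993), Müller and Song (1994), and Wang (1998) studied estimation of jump boundaries. Henneuse (2024) treated multivariate jump sets with corners and multiple points. That multivariate work is mainly concerned with the accuracy of location when the jump size is fixed.

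Qiu and Yandell (1997) proposed a two-dimensional detector that removes the trend from local least squares slopes. It avoids maximizing over directions, and it works wherever the curve satisfies a cone condition. They asked how the window should be chosen, and they expected the theory to carry over readily to $d$ dimensions. For a trend of smoothness $s$, balancing bias and noise in one window gives a detectable jump of order $N^{-s/(2s+d)}$, apart from logarithms. However, a jump surface meets about $h^{1-d}$ windows of width $h$, and one may hope to combine their evidence.

Faint objects have mostly been studied on a constant background. Arias-Castro, Donoho, and Huo (2005) and Ofir et al. (2020) showed how much is gained by averaging along regular curves. For arbitrary directed paths in the plane the gain is only logarithmic (Arias-Castro, Candès, Helgason, and Zeitouni 2008; Chatterjee and Zeitouni 2018). When $d\ge3$ the situation changes. The surface occupies more than the square root of the number of windows, so a sum of squares can see it. But an unknown trend also contributes to that sum, and to every sum of higher powers.

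In this article we resolve this competition for Lipschitz jump surfaces, Hölder trends, and Gaussian noise. Up to a factor $N^{o(1)}$, the single-window rate is optimal if and only if $s(d-2)\le d$. Otherwise the optimal rate takes one of two other forms. To our knowledge the exponent was not previously known for $d\ge3$.

The upper bound uses chi-squared pooling, a standard device (Ingster and Suslina 2003) that has also served to test regularity (Carpentier 2015). Our main work is the lower bound, which builds on three earlier ideas:

- unpredictable random paths (Benjamini, Pemantle, and Peres 1998);
- priors with matching moments (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011);
- the tree expansions of renormalization theory (Gallavotti 1985).

The usual moment matching works with independent coordinates. Here we must match the joint moments of a random surface at all positions and scales, using only trends of bounded Hölder norm.

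Section 2 gives the model, the algorithm, and two theorems. Section 3 interprets the rates, and Section 4 contains some remarks. The proofs are in the Appendix.

## 2. JUMP DETECTION ALGORITHM

We observe
$$z_u=f(u)+\epsilon_u,\qquad u\in\mathcal X=\{1/n,2/n,\ldots,1\}^d,\tag{2.1}$$
where $d\ge2$, $N=n^d$, and the errors are independent $N(0,\sigma^2)$ with $\sigma>0$ fixed. Write $u=(x,y)$ with $x\in\mathbb R^{d-1}$, and put $L=\log N$.

Fix $s>0$ and let $q=\lceil s\rceil$. For a function on $\mathbb R^d$, let $\|f\|_{C^s}$ be the maximum of the sup norms of its derivatives of orders $0,\ldots,q-1$ and the $(s-q+1)$-Hölder seminorms of those of order $q-1$. The smooth functions form the class $\mathcal H=\{f:\|f\|_{C^s}\le1\}$. The class $\mathcal J(c)$ consists of the functions
$$f=f_0+f_1\,I_{\{y>g(x)\}},\qquad f_0,f_1\in\mathcal H,\quad f_1\ge c,\tag{2.2}$$
where $g$ takes values in $[1/4,3/4]$ and $|g(x)-g(x')|\le|x-x'|$. The *jump location surface* $\Gamma_g$ is the graph of $g$ over $[0,1]^{d-1}$.

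**Remark 1.** *For $d=2$, two opposite open quadrants at each point of $\Gamma_g$ lie on different sides of the curve. Thus the Lipschitz condition is a uniform version of the nonsingularity condition of Qiu and Yandell (1997).*

Define
$$\alpha=\begin{cases}\dfrac{s}{2s+d},& s(d-2)\le d&\text{(Case 1)},\\[2mm] \dfrac{2s-1}{4s+d},& s(d-2)>d,\ s\ge d/4&\text{(Case 2)},\\[2mm] \dfrac{s(d-2)}{d^2},& s(d-2)>d,\ s<d/4&\text{(Case 3)}.\end{cases}\tag{2.3}$$

Divide the grid into cubical *blocks* of $k^d$ points, discarding incomplete ones, and let $h=k/n$. A *window* is any cube of $w^d$ blocks, where $w=q+d+1$. In each window, fit a polynomial of degree at most $q-1$ to the block means by least squares.

A *pool* is any cube of $(rw)^d$ blocks. It is tiled by $r^d$ disjoint windows. Its criterion $T$ is $k^d$ times the total residual sum of squares of these windows. The threshold is
$$b=L^{3/2}B,\qquad B=r^dk^dh^{2s}+r^{d/2}.\tag{2.4}$$
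Choose the positive integers $k$ and $r$ so that
$$\begin{array}{lll}h\asymp N^{-1/(2s+d)},& r=1&\text{in Case 1},\\ h\asymp N^{-2/(4s+d)},& r\asymp1/(hL)&\text{in Case 2},\\ h=1/n,& r\asymp n^{4s/d}&\text{in Case 3}.\end{array}\tag{2.5}$$
In every case $rh\to0$.

### 2.1 THE ALGORITHM AND ITS OPTIMALITY

1. Compute the block means.
2. Compute the residual sum of squares in every window.
3. Compute $T$ for every pool, and let $T_{\min}$ be the smallest value.
4. Flag the pools with $T-T_{\min}>b$. Let $\hat\Gamma$ be the set of their design points.

Step 3 can be done by running sums along each axis, so the total work is $O(N)$. The value of $\sigma$ is not needed. Below, $d_H$ is the Hausdorff distance.

**Theorem 1.** *In model (2.1), fix $d\ge2$ and $s>0$, and use (2.5). Each of the following holds with probability tending to one, uniformly over the stated class.*

1. *If $f\in\mathcal H$, then $\hat\Gamma$ is empty.*
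2. *If $f\in\mathcal J(c)$ with $c\ge N^{-\alpha}(\log N)^d$, then $\hat\Gamma$ is nonempty and $d_H(\hat\Gamma,\Gamma_g)=O(rh)\to0$.*

**Theorem 2.** *In model (2.1), fix $d\ge2$, $s>0$, and $\varepsilon>0$, and let $0<c\le N^{-\alpha-\varepsilon}$. Even if $\sigma$ is known, every sequence of tests satisfies*
$$\sup_{f\in\mathcal H}P_f(\text{a jump is declared})+\sup_{f\in\mathcal J(c)}P_f(\text{no jump is declared})\ge1-o(1).$$
*Every sequence of set estimators $\tilde\Gamma$ satisfies*
$$\sup_{f\in\mathcal J(c)}P_f\{d_H(\tilde\Gamma,\Gamma_g)\ge1/20\}\ge1/2-o(1).$$

**Remark 2.** *The functions used to prove Theorem 2 have a jump of constant size along the whole surface. The difficulty does not come from gaps, fading ends, or singular points.*

## 3. ANALYSIS OF THE RATES

### 3.1 Comparison With Single Windows

Case 1 covers every $s$ when $d=2$. Pooling improves the exponent for $s>3$ when $d=3$, and for $s>2$ when $d=4$. Case 3 occurs only for $d\ge7$. There the best block would be smaller than the grid spacing. Some values follow.

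| $d$ | $s$ | Case | $s/(2s+d)$ | $\alpha$ |
|---|---|---|---|---|
| 2 | 2 | 1 | 1/3 | 1/3 |
| 3 | 2 | 1 | 2/7 | 2/7 |
| 3 | 4 | 2 | 4/11 | 7/19 |
| 4 | 4 | 2 | 1/3 | 7/20 |
| 12 | 2 | 3 | 1/8 | 5/36 |
| 12 | 6 | 2 | 1/4 | 11/36 |

### 3.2 How a Trend Hides a Jump

This subsection is an informal guide to the proof. At scale $h$ the jump has signal-to-noise ratio $\mu=c\sqrt N h^{d/2}$. It exceeds what a trend can produce by the factor $\omega=ch^{-s}$.

Pool a local statistic over a cube $r$ times wider. The surface fills a fraction $1/r$ of that cube, so the two ratios change as follows:
$$\mu\to\mu\, r^{d/2-1},\qquad \omega\to\omega/r.$$
The product $\mu\omega^{d/2-1}$ is unchanged. It is also multiplicative when statistics are multiplied. If it is small at the start, every statistic built by multiplying and pooling comes within reach of the trend before it rises above the noise. Its initial value is proportional to $h^{d/2-s(d/2-1)}$, and this exponent changes sign at $s(d-2)=d$.

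To turn this into a bound for all tests, we average over a random surface one scale at a time, starting with the finest. Averaging produces local cumulants. Once a cumulant is dilute enough, we cancel it by adjusting the distribution of the trend.

## 4. SOME CONCLUDING REMARKS

For Lipschitz jump surfaces, local least squares without a direction search attains the best exponent in every dimension. When $s(d-2)>d$, our procedure achieves this by using windows too small to reveal the jump individually and pooling their residuals.

The theorems leave a factor $N^{o(1)}$ undetermined. They assume Gaussian noise and known $s$, and we have not studied finite samples. The surfaces in the lower bound have no uniform bound on curvature. Under such a bound, elongated masks become useful and Theorem 2 does not apply. It would be interesting to find the exponent for surfaces whose smoothness lies strictly between one and two.

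## A. APPENDIX

### A.1 PROOF OF THEOREM 1

For each pool, $T/\sigma^2$ is chi-squared with $D\asymp r^d$ degrees of freedom and some noncentrality $\Lambda$. The number $D$ is the same for all pools. Such a variable differs from $D+\Lambda$ by more than $2\sqrt{(D+2\Lambda)t}+2t$ with probability at most $2e^{-t}$ (Birgé 2001, lemma 8.1). Take $t=2L$. With probability at least $1-2/N$, all pools satisfy
$$\Lambda/2-CLB\le T/\sigma^2-D\le3\Lambda/2+CLB.\tag{A.1}$$

The block means of a polynomial form a polynomial of the same degree in the block index. Hence Taylor's theorem gives $\Lambda\le Cr^dk^dh^{2s}\le CB$ if $f\in\mathcal H$, or if the pool lies on one side of $\Gamma_g$. Such a pool always exists, so $|T_{\min}/\sigma^2-D|\le CLB$. For large $N$ no such pool is flagged. This proves part 1. It also shows that $\hat\Gamma$ lies within $O(rh)$ of $\Gamma_g$ in part 2.

Now let $f\in\mathcal J(c)$. Substituting (2.5) gives
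$$\frac{B}{r^{d-1}k^d}=rh^{2s}+\frac{r^{1-d/2}}{Nh^d}\le CL^{d/2-1}N^{-2\alpha}=o(c^2/L^2).\tag{A.2}$$

In a vertical column of blocks, let $i$ index the lowest block that contains a point with $y>g(x)$. By the Lipschitz condition, block $i+d$ is entirely above the surface. On the run of $w$ blocks $i-q,\ldots,i+d$, the first $q$ means of $f_1I_{\{y>g(x)\}}$ are zero and the last is at least $c$.

For a polynomial of degree at most $q-1$, the last value is a fixed linear combination of the first $q$. Therefore, in any window that has this run as a column, the block means of $f$ are at distance at least $c/C-Ch^s\ge c/(2C)$ from the polynomials.

Fix a point of $\Gamma_g$. Take a horizontal pool footprint within $O(rh)$ of its projection, and select one column from each of the $r^{d-1}$ window footprints in it. The resulting runs lie within $O(r)$ block heights of one another. A bounded number of pools with this footprint therefore suffices for each run to be a column of a tiling window. One of these pools has $\Lambda\ge r^{d-1}k^dc^2/C$, which exceeds $L^2B$ by (A.2). By (A.1) it is flagged, and it is within $O(rh)$ of the given point. ∎

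### A.2 PROOF OF THEOREM 2: REDUCTION

The letters $b,k,r,B,D$ are now free for other uses. In all three cases $\alpha<s/d$. Fix $0<\varepsilon<\min(1,s/d-\alpha)$ and put
$$\eta=N^{-\varepsilon},\quad c=N^{-\alpha}\eta,\quad p=d/2-1,\quad K=\lceil2/\varepsilon\rceil,\quad M=\lceil(K+3)/\varepsilon\rceil.$$
"Bounded" means bounded in terms of $d,s,\varepsilon$. We write $a\lesssim b$ if $a\le N^{o(1)}b$, uniformly in all indices and outcomes.

**Proposition.** *Let $\sigma=1$. There is a prior $\Pi_0$ on functions with $\|f\|_{C^s}\lesssim1$ that has the following property. For each $y_0\in\{2/5,3/5\}$ there is a prior on functions $f_0+cI_{\{y>g(x)\}}$, with $\|f_0\|_{C^s}\lesssim1$, $g$ 1-Lipschitz, and $\sup|g-y_0|=o(1)$, under which the law of the data is within $o(1)$ in total variation of its law under $\Pi_0$.*

To deduce Theorem 2, multiply all functions by a number $\rho\le\min(1,\sigma)$, with $\rho\gtrsim1$, that brings the trends into $\mathcal H$. Data from (2.1) are then obtained by scaling the original data and adding independent noise. This cannot increase total variation. The jump $\rho c$ exceeds $N^{-\alpha-2\varepsilon}$ for large $N$, and $\varepsilon$ is arbitrarily small, so the testing bound follows.

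The two alternatives are also within $o(1)$ of each other. An estimate with Hausdorff error below $1/20$ would identify $y_0$, which gives the second bound. It remains to prove the Proposition.

### A.3 A RANDOM SURFACE

Let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *There are integers $J=J_N\to\infty$, with $W=n^{1/J}\ge L^3$, and a Markov chain $G_0,\ldots,G_{J+1}$ of smooth functions on $\mathbb R^{d-1}$, started at $G_0\equiv y_0$, with the following properties. Put $\ell_j=W^{-j}$.*

1. *Each $G_j$ is 1-Lipschitz. Its derivatives of order $r$, $1\le r\le q$, are $\lesssim\ell_j^{1-r}$. Also $|G_k-G_j|\le\ell_{j+1}$ for $k>j$.*
2. *Given $G_j$, the next function is generated by independent variables attached to the points of $\ell_{j+1}\mathbb Z^{d-1}$. The law of each depends only on the value of $G_j$ at its point. The value $G_{j+1}(x)$ is determined by $G_j(x)$ and the variables within $L\ell_{j+1}$ of $x$.*
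3. *For $j\le J$, fix a cube of side $10K\ell_j$ and an interval of length $\ell_j$. The number of possible restrictions of $G_j$ to the cube, with central value in the interval, is $\lesssim1$.*
4. *For $j\le J$ there are numbers $\sigma_j$, with $\ell_j\lesssim\sigma_j\le2\ell_{j+1}/L^2$, such that for all $x,y$,*
$$\left|P\{G_{J+1}(x)<y\mid G_j\}-\Phi\big((y-G_j(x))/\sigma_j\big)\right|\le N^{-10}.$$

Note that $\ell_J=1/n$, $W\lesssim1$, and $J\lesssim1$. "Possible" always includes both starting values.

*Proof.* First fix $J\ge2$. Let $C_J$ denote constants that may also depend on $J$. Take a smooth $\chi$, supported in $(-1,1)^{d-1}$, with $\sum_\nu\chi(x-\nu)^2=1$. Here $\nu$ ranges over $\mathbb Z^{d-1}$.

Take also a smooth compactly supported $\phi$ such that $\sum_\nu P(\nu)\phi(x-\nu)=P(x)$ for polynomials of degree at most $20dJ$. It is obtained by blending local Lagrange interpolants with the partition of unity $\chi(\cdot-\nu)^2$. Put
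$$\psi(x)=\chi(x)\Big\{1-W^{-2}\sum_\nu\phi(x-\nu)^2\Big\}^{1/2},\qquad t_j=\ell_j/L^2,\qquad\sigma_j^2=\sum_{k=j+1}^{J+1}t_k^2.$$

For $1\le j\le J$, define
$$G_j(x)=\sum_\nu a_\nu\,\phi(x/\ell_j-\nu)+\sum_\nu b_\nu\,\psi(x/\ell_j-\nu).$$
Given $G_{j-1}$, the coefficients are independent and lie in $(t_{j+1}/L^2)\mathbb Z$. The probabilities of $a_\nu$ are proportional to the $N(G_{j-1}(\ell_j\nu),t_{j+1}^2)$ density. Those of $b_\nu$ are proportional to the $N(0,t_j^2)$ density. Finally set
$$G_{J+1}(x)=G_J(x)+\sum_\nu b_\nu\,\chi(x/\ell_{J+1}-\nu)$$
with new independent $N(0,t_{J+1}^2)$ coefficients. Every coefficient is conditioned to lie within $L$ standard deviations of its center.

Property 2 is immediate. Since $\sum_\nu\phi(\cdot-\nu)=1$, induction on $j$ bounds the derivatives of $G_j$ of any fixed order $r\ge1$ by $C_J\ell_j^{1-r}/L$. It also gives $|G_j-G_{j-1}|\le C_J\ell_j/L$. This proves property 1.

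For property 3, only boundedly many $b_\nu$ matter, and each has $O(WL^3)$ values. At most $C_J$ of the $a_\nu$ matter. By the bound on the second derivatives of $G_{j-1}$, they are within $C_J\ell_{j+1}$ of the values of one affine function. To this precision there are at most $C_JW^d$ choices for that function. Each $a_\nu$ then has at most $C_JL^4$ values. The total is at most $W^CL^{C_J}$, with $C$ independent of $J$.

For property 4, suppose first that the coefficients of $G_j$ were exactly normal. Then $G_j(x)$ would be conditionally normal with variance $t_j^2$, by the choice of $\psi$. Polynomial reproduction would put its mean within $C_JW^{-20dJ}=C_JN^{-20}$ of $G_{j-1}(x)$. Consequently,
$$E\Big\{\Phi\Big(\frac{y-G_j(x)}{\sigma_j}\Big)\Bigm|G_{j-1}\Big\}=\Phi\Big(\frac{y-G_{j-1}(x)}{\sigma_{j-1}}\Big)+O(N^{-15}).$$

Now discretize the at most $C_J$ relevant coefficients one at a time. As a function of one coefficient, the integrand times its normal density is entire. In the strip of half-width $t_{j+1}$, its modulus is at most $C_J$ times the density at the real part. By Poisson summation, discretization causes an error of at most $C_Je^{-2\pi L^2}$. Truncation adds $O(e^{-L^2/3})$. The display therefore holds for the actual chain. Backward induction from $j=J$ gives property 4.

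All these estimates hold for each fixed $J$ and large $N$. Let $J$ tend to infinity slowly enough that they remain valid and $C_J\le\log L$. ∎

Set $g=G_{J+1}$. Let $\Phi_L$ be a smooth function, with bounded derivatives up to order $q$, that is zero below $-2L$, one above $2L$, and within $e^{-L^2/2}$ of $\Phi$. Define
$$\theta_j(x,y)=c\,\Phi_L\big((y-G_j(x))/\sigma_j\big)\quad(j\le J),\qquad\theta_{J+1}=cI_{\{y>g(x)\}}.$$

Let $j_0$ be the largest index with $c\ell_{j_0}^{-s}\le1$. Since $cn^s>1$, we have $j_0<J$. Put $\Delta_j=\theta_{j+1}-\theta_j$ for $j_0\le j\le J$, and $\Delta_j=0$ for $j<j_0$. Lemma 1 gives
$$\|\theta_{j_0}\|_{C^s}\lesssim1,\qquad E(\Delta_j\mid G_j)=O(N^{-10}),\qquad\Delta_j(x,y)=0\ \text{ if }|y-G_j(x)|>\ell_j.\tag{A.3}$$

### A.4 PRODUCTS OF SMALL PERTURBATIONS

We work with Laplace transforms in the variables $\lambda=(\lambda_u)_{u\in\mathcal X}$. The transform of a prior is $m(\lambda)=Ee^{\langle f,\lambda\rangle}$, where $\langle f,\lambda\rangle=\sum_uf(u)\lambda_u$. All our priors are carried by bounded sets of functions.

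Let $F$ be a sum or mixture of such transforms multiplied by polynomials. For $v>0$, the function $F(\lambda)e^{v|\lambda|^2/2}$ is the Laplace transform of a signed measure. Denote its total variation norm by $\|F\|_v$. Thus $\|m-m'\|_1$ is the $L^1$ distance between the two data densities.

Write $F=O^*(\delta)$ if $\|F\|_v\lesssim\delta$ for every sequence $v\le1$ with $v\gtrsim1$. Multiplication by the transform of a prior does not increase $\|F\|_v$, and averaging preserves a uniform bound.

For a polynomial $P$, let $|P|$ be the Euclidean norm of its coefficients. We use the following terms.

- $P$ is *small* if it has bounded degree, $P(0)=0$, and $|P|\lesssim\eta$.
- A *factor* is a function $m(1+P)$, with $m$ the transform of a prior and $P$ small.
- A family is *sparse* if it has $\lesssim N$ members and each variable occurs in $\lesssim1$ of them.

For bounded degrees, $|PP'|\le C|P||P'|$. For a sparse family without constant terms, $|\sum P_i|^2\lesssim\sum|P_i|^2$.

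Let $e_M(P)=\sum_{r=0}^MP^r/r!$. The monomial $\lambda^a$ corresponds to the density $v^{-|a|/2}H_a(\cdot/\sqrt v)$ relative to $N(0,vI)$, where $H_a$ is the Hermite polynomial. Orthogonality gives
$$P=O^*(|P|)\ \text{ for bounded degree},\qquad e^P-e_M(P)=O^*(\eta^{M+1})\ \text{ for small linear }P.\tag{A.4}$$

Joint cumulants $\kappa$ of random polynomials are defined by the usual moment formula in the ring of polynomials.

**Lemma 2.**

*(a) If $F=O^*(\delta)$ and $\{F_i\}$ is a sparse family of factors, then $F\prod F_i=O^*(\delta)$. In particular, errors add when one sparse family of factors is replaced term by term by another.*

*(b) Partition a sparse family of small polynomials into groups $S$, each with $\sum_{i\in S}|P_i|^2\lesssim\eta^2$. Then*
$$\prod_ie_M(P_i)=\prod_Se_M\Big(\sum_{i\in S}P_i\Big)+O^*(N\eta^{M+1}).$$

*(c) Let $\xi_Q$, $Q\in\mathbb Z^{d-1}$, be independent. Let $X_Q$ be small random polynomials, indexed by a fixed set of $\lesssim N$ sites and involving fixed sets of variables that overlap $\lesssim1$ times. Suppose $X_Q$ depends only on the $\xi_{Q'}$ with $|Q'-Q|_\infty\le1$. Then*
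$$E\prod_Qe_M(X_Q)=\prod_Qe_M(Y_Q)+O^*(N\eta^{K+1}),$$
*where*
$$Y_Q=\sum_{r=1}^K\frac1{r!}\sum_{Q_2,\ldots,Q_r}\kappa(X_Q,X_{Q_2},\ldots,X_{Q_r}).$$

*Proof.* (a) A small $P$ corresponds to a polynomial density $H$ with mean zero and $L^2$ norm $\lesssim\eta$. For Gaussian polynomials of bounded degree, each fixed $L^r$ norm is at most a constant times the $L^2$ norm, in any dimension (Janson 1997, theorem 5.10). Taking $r$ fixed and large gives
$$\|1+P\|_v=E|1+H|\le1+2E|H|^r\le1+N^{-2}.$$

Suppose each variable occurs in at most $D\lesssim1$ of the functions $F,F_i$. Give each function Gaussian variance $v/D$ in its own variables. Convolve the resulting measures with one another and with the unused Gaussian noise. This gives
$$\Big\|F\prod F_i\Big\|_v\le\|F\|_{v/D}\prod\|F_i\|_{v/D}\lesssim\delta.$$

(b) Every partial sum within a group is small. For small $P$ and $P'$, the polynomial $e_M(P)e_M(P')-e_M(P+P')$ has norm $\lesssim\eta^{M+1}$. Merge the terms one at a time and use (a) and (A.4).

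(c) List the $\lesssim N$ relevant variables as $\xi_1,\xi_2,\ldots$. Define $Y_Q^{(i)}$ like $Y_Q$, with cumulants conditional on $\xi_1,\ldots,\xi_i$. It equals $Y_Q$ for $i=0$, and it equals $X_Q$ when all variables are given.

A joint cumulant vanishes when its arguments split into two independent groups. Hence only sites within distance $2K$ of $Q$ contribute to $Y_Q^{(i)}$, and these polynomials are small and sparse. Outside a set $S_i$ of boundedly many sites, $Y_Q^{(i)}=Y_Q^{(i-1)}$.

Replace each $X_Q$ by $tX_Q$, with $t$ a formal variable. Since $M\ge K$, the definition of cumulants gives
$$\prod_Qe_M(Y_Q^{(i)})\equiv E\Big\{\exp\Big(t\sum_QX_Q\Big)\Bigm|\xi_1,\ldots,\xi_i\Big\}\pmod{t^{K+1}}.$$
Average over $\xi_i$ and cancel the common invertible factors outside $S_i$. We find that
$$E_{\xi_i}\prod_{Q\in S_i}e_M(Y_Q^{(i)})-\prod_{Q\in S_i}e_M(Y_Q^{(i-1)})$$
is divisible by $t^{K+1}$. At $t=1$ it is therefore a bounded combination of averages of products of at least $K+1$ small polynomials. Its norm is $\lesssim\eta^{K+1}$. Apply (a) and sum over $i$. ∎

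### A.5 TREES AND THEIR SIZES

We label cumulants by trees. Each tree $\tau$ has a level, a degree $|\tau|$, and two numbers $\mu_\tau$ and $\omega_\tau$. If its level is $k$ and $j\le k$, put
$$\mu_{\tau,j}=\mu_\tau(\ell_j/\ell_k)^p,\qquad\omega_{\tau,j}=\omega_\tau\,\ell_k/\ell_j.$$

For each $j_0\le j\le J$ there is one *leaf* of level $j$ and degree one, with
$$\mu_\tau=c\sqrt N\,\ell_j^{d/2},\qquad\omega_\tau=c\,\ell_j^{-s}.$$

The other trees, called *nodes*, are defined for $j=J,J-1,\ldots,0$. No node is alive at level $J+1$.

- The set $\mathcal S_j$ consists of the nodes alive at level $j+1$ and, if $j\ge j_0$, the leaf of level $j$.
- A node of level $j$ is a tuple $\tau=(j;\tau_1,\ldots,\tau_r)$, with $r\ge2$, $\tau_i\in\mathcal S_j$, and degree $|\tau|=\sum|\tau_i|\le K$. Set $\mu_\tau=\prod\mu_{\tau_i,j}$ and $\omega_\tau=\prod\omega_{\tau_i,j}$.
- The trees *present* at level $j$ are these new nodes and the members of $\mathcal S_j$. A present node is *alive* at $j$ if $\omega_{\tau,j}>1$. Otherwise it *dies* at $j$.

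There are $O(J^{2K})\lesssim1$ trees. The estimates below are proved by induction on the degree, which is at most $K$. Factors $N^{o(1)}$ therefore do not accumulate over the levels.

**Lemma 3.** *If $\tau$ is present at level $j$, then $\omega_{\tau,j}\gtrsim1$ and $\mu_{\tau,j}\lesssim\eta^{|\tau|}$.*

*Proof.* A leaf has $\omega_\tau\ge W^{-s}$. A node in $\mathcal S_j$ has $\omega_{\tau,j}\ge1/W$. For a new node, $\omega_\tau$ is a product of at most $K$ such numbers. This proves the first claim.

Let $\gamma=0$ in Cases 1 and 3, and let $\gamma=(2sp-d)/(2s-1)$ in Case 2. Then $0\le\gamma\le p$. Put $I_{\tau,j}=\mu_{\tau,j}\,\omega_{\tau,j}^{p-\gamma}$. It suffices to show that
$$I_{\tau,j}\lesssim\eta\,\ell_j^{\gamma/2}\ \text{ for leaves},\qquad I_{\tau,j}\lesssim\eta^{|\tau|}\ell_j^\gamma\ \text{ for nodes}.\tag{A.5}$$

For leaves we must bound
$$c\sqrt N\,\ell^{(d-\gamma)/2}(c\ell^{-s})^{p-\gamma},\qquad1/n\le\ell\le Wc^{1/s}.$$

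- In Case 1 the power of $\ell$ is nonnegative. The expression is $\lesssim\sqrt N\,c^{1+d/(2s)}\le\eta$.
- In Case 2 the power is zero. The expression equals $\sqrt N\,c^{(4s+d)/(4s-2)}\le\eta$.
- In Case 3 the power is negative. The maximum, at $\ell=1/n$, is $c^{d/2}n^{sp}\le\eta$.

For a new node, $I_{\tau,j}=\prod I_{\tau_i,j}$. There are at least two factors, and by induction each is $\lesssim\eta^{|\tau_i|}\ell_j^{\gamma/2}$. This gives (A.5) at the node's own level. Passing from that level $k$ to a level $j<k$ multiplies $I$ by exactly $(\ell_j/\ell_k)^\gamma$. ∎

### A.6 A FIXED FAMILY OF POLYNOMIALS

To each tree $\tau$ we attach a finite, nonrandom, indexed family $\mathcal A_\tau$ of polynomials, called *atoms*. Each atom $A$ has a center $(x_A,y_A)$, a ball $U_A$ about that center, and a random coefficient $\beta_A$. At level $j$, the radius of $U_A$ is $\ell_j$ for a leaf and $20dK\ell_j$ for a node.

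*Leaves of level $j<J$.* Take a smooth partition of unity $\{\zeta_\nu\}$ on $\mathbb R^d$, made of translates of one bump at scale $\ell_{j+1}$. Keep the members that meet the unit cube. For each possible nonzero value $\varphi$ of the function $\zeta_\nu\Delta_j$, create the atom $A=\langle\varphi,\lambda\rangle/\omega_\tau$, centered where $\zeta_\nu$ is. Set $\beta_A=\omega_\tau I_{\{\zeta_\nu\Delta_j=\varphi\}}$. By Lemma 1, there are $\lesssim1$ possible values for each $\nu$, and $\|\varphi/\omega_\tau\|_{C^s}\lesssim1$.

*The leaf of level $J$.* At each design point $u$, create $A=c\lambda_u/\omega_\tau$, with $\beta_A=\omega_\tau\Delta_J(u)/c$. This atom is $\langle\varphi,\lambda\rangle$ for a bump $\varphi$ of radius $1/n$ and bounded $C^s$ norm.

For every leaf, $\sum_A\beta_AA=\langle\Delta_j,\lambda\rangle$.

*Nodes.* For the atoms of a node of level $k$, write $\beta_A^{(j)}=E(\beta_A\mid G_j)$ for $j\le k$. For the leaf of level $j$, write $\beta_A^{(j+1)}=\beta_A$. Divide $\mathbb R^{d-1}$ into cubical *cells* $Q$ of side $\ell_j$, and put
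$$X_{\tau,Q}=\sum_{A\in\mathcal A_\tau,\ x_A\in Q}\beta_A^{(j+1)}A,\qquad\tau\in\mathcal S_j.$$
For a new node $\tau=(j;\tau_1,\ldots,\tau_r)$, define
$$Y_{\tau,Q}=\frac1{r!}\sum_{Q_2,\ldots,Q_r}\kappa\big(X_{\tau_1,Q},X_{\tau_2,Q_2},\ldots,X_{\tau_r,Q_r}\bigm|G_j\big).\tag{A.6}$$
We consider only cells $Q$ that contain some $x_A$ with $A\in\mathcal A_{\tau_1}$.

These objects are local. The coefficient of a node atom of level $k$, defined in the next paragraph, depends only on $G_k$ in the cube of side $10K\ell_k$ about $x_A$. By Lemma 1(2), given $G_j$, the polynomial $X_{\tau,Q}$ therefore depends only on the transition variables in $Q$ and the adjacent cells. So (A.6) has boundedly many nonzero terms. It is a function of the restriction of $G_j$ to the cube $Q^*$ of side $10K\ell_j$ about the center $x_Q$ of $Q$.

For each possible restriction $\bar G$, create
$$A=Y_{\tau,Q}(\bar G)/\omega_\tau,\qquad(x_A,y_A)=(x_Q,\bar G(x_Q)),\qquad\beta_A=\omega_\tau I_{\{G_j|_{Q^*}=\bar G\}}.$$
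Then $Y_{\tau,Q}$ is the sum of $\beta_AA$ over these atoms.

**Lemma 4.**

*(a) There are $\lesssim N$ atoms, and each point of $\mathbb R^d$ lies in $\lesssim1$ of their balls.*

*(b) An atom $A\in\mathcal A_\tau$ is homogeneous of degree $|\tau|$ and involves only variables in $U_A$. It satisfies $|A|\lesssim\mu_\tau/\omega_\tau$. The balls of the atoms used in its definition lie in $U_A$.*

*(c) For a node $\tau$ present at level $j$, and a cell $Q$ of that level,*
$$|\beta_A^{(j)}|\lesssim\omega_{\tau,j}\quad(A\in\mathcal A_\tau),\qquad\sum_{A\in\mathcal A_\tau,\ x_A\in Q}|\beta_A^{(j)}A|^2\lesssim\mu_{\tau,j}^2.$$
*For every $\tau\in\mathcal S_j$, the same bounds hold with $\beta_A^{(j+1)}$ in place of $\beta_A^{(j)}$.*

*Proof.* The overlap bound follows from Lemma 1(3) and the count of trees. All centers lie in a bounded region and all radii are at least $1/n$. This gives (a).

We prove (b) and (c) by induction on the degree. For leaves they follow from (A.3), because a ball of radius $\ell_j$ contains $O(N\ell_j^d)$ design points.

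If a node atom of level $k$ has $\beta_A\ne0$, then $G_k(x_A)=y_A$. It follows that $\beta_A^{(j)}=0$ unless $|y_A-G_j(x_A)|\le\ell_j$. When $j<k$, the same is true of $\beta_A^{(j+1)}$. Together with (A.3) and the Lipschitz bound, this shows that every atom contributing to (A.6) has its ball inside the new ball. By (c) for smaller degrees, $|X_{\tau_i,Q}|\lesssim\mu_{\tau_i,j}$. Hence $|Y_{\tau,Q}|\lesssim\mu_\tau$, which proves (b).

The event $\beta_A\ne0$ also implies $|g(x_A)-y_A|\le\ell_k$. By Lemma 1(4), its probability given $G_j$ is $\lesssim\ell_k/\ell_j$. This gives the first bound in (c). By (a), the number of nonzero terms over $Q$ is $\lesssim(\ell_j/\ell_k)^d$. Their sum of squared norms is thus
$$\lesssim(\ell_j/\ell_k)^d\,(\mu_\tau\ell_k/\ell_j)^2=\mu_{\tau,j}^2.$$
Conditioning on $G_{j+1}$ instead changes these bounds by at most a fixed power of $W$. ∎

In particular, the atoms form a sparse family of small polynomials.

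### A.7 PRODUCING AN ATOM WITH A TREND

The next lemma says that a trend can supply any moderate multiple of an atom, of either sign. It is essential that the reference transform $m_{A,0}$ does not depend on the multiple.

**Lemma 5.** *Fix $R\lesssim1$. For each $A\in\mathcal A_\tau$ and $|t|\le R$, there is a prior on functions supported in $U_A$, with $C^s$ norm $\lesssim1$, whose transform $m_{A,t}$ satisfies*
$$m_{A,t}=e_M(tA)\,m_{A,0}+O^*(N^{|\tau|}\eta^M).\tag{A.7}$$

*Proof.* It suffices to treat $|t|\le\rho$ for some $\rho\gtrsim1$. For the full range, take $D=\lceil R/\rho\rceil$ and use $m_{A,t/D}^D$, the transform of a sum of $D$ independent draws. Lemma 2(a,b) preserves (A.7).

We use induction on the degree. A leaf atom is $\langle\varphi,\lambda\rangle$ with $\|\varphi\|_{C^s}\lesssim1$. The point mass at $t\varphi$ works, by (A.4).

Let $A$ belong to a node. Let $\mathcal B$ be the family of atoms of smaller degree whose balls lie in $U_A$. Call a polynomial
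$$Z=\sum_{B\in\mathcal B}t_BB$$
*admissible* if $|t_B|\lesssim1$ and $\sum|t_BB|^2\lesssim\eta^2$. By Lemmas 3 and 4, the polynomials $X_{\tau_i,Q_i}/\omega_{\tau_i,j}$ that define $A$ are admissible. Expand the cumulants in (A.6) into moments, using independent copies for products of expectations. This writes $A$ as a signed mixture, of bounded total variation, of products $Z_1\cdots Z_r$ of admissible polynomials.

Choose $a_0,\ldots,a_M$ such that $\sum_ka_kk^i=I_{\{i=1\}}$ for $0\le i\le M$. This is a Vandermonde system. Since $r\le M$,
$$Z_1\cdots Z_r=\sum_{k_1,\ldots,k_r=0}^Ma_{k_1}\cdots a_{k_r}\,e_M(k_1Z_1+\cdots+k_rZ_r).$$
The weights sum to zero. Separating positive and negative weights gives
$$A=\Lambda(F_+-F_-),$$
where $\Lambda$ is bounded and each of $F_\pm$ is a probability mixture of polynomials $e_M(Z)$ with $Z$ admissible. We may assume $\Lambda>0$, since the case $A=0$ is trivial. Both $F_\pm-1$ are small.

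Apply the induction hypothesis with one range that covers all the coefficients $t_B$ that occur. Put $m_*=\prod_{B\in\mathcal B}m_{B,0}$. Lemma 2(a,b) gives
$$\prod_{B\in\mathcal B}m_{B,t_B}=m_*\,e_M(Z)+O^*(N^{|\tau|}\eta^M).$$
Averaging over $Z$ produces transforms $m_\pm$ of priors with
$$m_\pm=m_*F_\pm+O^*(N^{|\tau|}\eta^M).$$
By Lemma 4(a), the functions drawn from the priors of $m_*,m_+,m_-$ have $C^s$ norm $\lesssim1$. They are supported in $U_A$.

Now let $P_0(a,b)=(M+1)^{-2}\sum_{i,k=0}^Ma^ib^k$. Define $P_t$ by adding to $P_0$ the Taylor polynomial of total degree $M$, at $(1,1)$, of
$$(e^{t(a-b)}-1)P_0(a,b).$$
The added polynomial vanishes at $(1,1)$ and has coefficients $O(|t|)$. Hence, for $|t|$ below a positive constant, the coefficients $\pi_t(i,k)$ of $P_t$ form a probability distribution on $\{0,\ldots,M\}^2$. Therefore
$$\tilde m_t=\sum_{i,k=0}^M\pi_t(i,k)\,m_+^i\,m_-^k\,m_*^{2M-i-k}$$
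is the transform of a prior with the required support and norm.

By Lemma 2(a),
$$\tilde m_t=m_*^{2M}P_t(F_+,F_-)+O^*(N^{|\tau|}\eta^M).$$
The polynomial $P_t(a,b)-e_M(t(a-b))P_0(a,b)$ vanishes to order $M+1$ at $(1,1)$. It follows that
$$\tilde m_t=e_M(tA/\Lambda)\,\tilde m_0+O^*(N^{|\tau|}\eta^M).$$
Setting $m_{A,t}=\tilde m_{\Lambda t}$ proves (A.7) on a range $\rho\gtrsim1$. ∎

### A.8 COMPLETION OF THE PROOF

Let $\mathcal L_j$ be the atoms of the nodes alive at level $j$. Let $\mathcal D_j$ be the atoms of the nodes that die at level $j$. These families are nonrandom, and the $\mathcal D_j$ are disjoint. For $A\in\mathcal D_j$, Lemma 4(c) gives $|\beta_A^{(j)}|\lesssim1$. Apply Lemma 5 with a common range covering all these coefficients.

Under $\Pi_0$, let
$$f=\sum_j\sum_{A\in\mathcal D_j}\varphi_A,$$
where the $\varphi_A$ are independent with transforms $m_{A,0}$. This prior does not depend on $y_0$.

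Under the alternative, first draw the chain. Given the chain, draw the $\varphi_A$ independently, with transform $m_{A,-\beta_A^{(j)}}$ for $A\in\mathcal D_j$. Set
$$f=cI_{\{y>g(x)\}}-\theta_{j_0}+\sum_j\sum_{A\in\mathcal D_j}\varphi_A.$$
By (A.3) and Lemmas 4(a) and 5, the trend has norm $\lesssim1$ under both priors. Also $|g-y_0|\le\ell_1\to0$.

For $0\le j\le J+1$, define
$$H_j=E\Bigg[\prod_{A\in\mathcal L_j}e_M(\beta_A^{(j)}A)\ \prod_{i<j}\Big(e^{\langle\Delta_i,\lambda\rangle}\prod_{A\in\mathcal D_i}m_{A,-\beta_A^{(i)}}\Big)\Bigg]\ \prod_{i\ge j}\prod_{A\in\mathcal D_i}m_{A,0}.$$
Then $H_{J+1}$ is the transform of the alternative prior. We claim that, uniformly in $j$,
$$H_{j+1}=H_j+O^*(N^{-1}).\tag{A.8}$$

Condition on $G_0,\ldots,G_j$. The only part of $H_{j+1}$ that remains random is
$$V=e^{\langle\Delta_j,\lambda\rangle}\prod_{A\in\mathcal L_{j+1}}e_M(\beta_A^{(j+1)}A).$$
Everything else is the transform of a prior, so it cannot enlarge an error.

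Put $X_Q=\sum_{\tau\in\mathcal S_j}X_{\tau,Q}$. By (A.4) and Lemmas 2(a,b), 3, and 4(c),
$$V=\prod_Qe_M(X_Q)+O^*(N^{-1}).$$
Apply Lemma 2(c), letting $\xi_Q$ collect the transition variables in cell $Q$. The error is $O^*(N\eta^{K+1})$, which is $O^*(N^{-1})$.

By multilinearity, the resulting $Y_Q$ has four kinds of terms.

1. The conditional mean of the leaf term. By (A.3), its norm is $O(N^{-9})$.
2. The conditional means of the node terms. They sum to $\sum\beta_A^{(j)}A$ over $A\in\mathcal L_{j+1}$ with $x_A\in Q$.
3. Cumulants of order at least two and total degree at most $K$. These are the $Y_{\tau,Q}$ of the new nodes.
4. Cumulants of total degree above $K$. By Lemmas 3 and 4(c), their total norm is $\lesssim\eta^{K+1}$.

Discard the first and fourth kinds, using Lemma 2(a). Split the rest into atoms, using Lemma 2(b). This gives
$$E(V\mid G_0,\ldots,G_j)=\prod_{A\in\mathcal L_j\cup\mathcal D_j}e_M(\beta_A^{(j)}A)+O^*(N^{-1}).$$

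Since $N^K\eta^M\le N^{-3}$, Lemma 5 shows that each $A\in\mathcal D_j$ satisfies
$$e_M(\beta_A^{(j)}A)\,m_{A,-\beta_A^{(j)}}=m_{A,0}+O^*(N^{-3}).$$
Making these $\lesssim N$ replacements proves (A.8).

At level zero only boundedly many cells contain atoms. Lemmas 3 and 4(c) therefore give $\sum_{A\in\mathcal L_0}|\beta_A^{(0)}A|^2\lesssim\eta^2$. By Lemma 2(b) and (A.4),
$$\prod_{A\in\mathcal L_0}e_M(\beta_A^{(0)}A)=1+O^*(\eta).$$
Thus $H_0$ is within $O^*(\eta)$ of the transform of $\Pi_0$. Sum (A.8) over the $J+1\lesssim1$ levels and take $v=1$. The total variation distance between the two data laws is $\lesssim\eta+N^{-1}$, which tends to zero. This proves the Proposition and Theorem 2. ∎
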